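# The Direction of Determination in Multivalued Dependencies: Which Gaussian Branch Models Can Be Reversed

Claude

*Autonomous unpublished manuscript*

A multivalued dependence of $Y$ on $X$ can be modelled by letting the law of $Y$ given $X=x$ be a finite Gaussian mixture whose components trace the branches. We ask when a pair with a joint density also has a branch description in the opposite direction. The weights, means, variances and number of branches may be arbitrary measurable functions. There are two main results. First, we list all densities with Gaussian branches in both directions. This extends Bhattacharyya's theorem on normal conditionals from one component to any finite number. Second, suppose that the variances of the branches of $Y$ are bounded away from zero, and that $X$ given $Y$ is a finite mixture of location–scale models with arbitrary noise laws. Then every branch of $Y$ is assembled from countably many pieces of an explicit elementary form. A single elliptic or sinusoidal arc therefore excludes every such reversal. We also deduce that causal graphs with analytic, non-quadratic Gaussian branches are identifiable, and we give a consistent rule for orienting a pair outside the first list when a bound on the number of branches is known.

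*Key words and phrases:* multivalued dependence, coefficient of determination, direction of dependence, Gaussian mixture, conditional specification, identifiability.

2020 *Mathematics Subject Classification:* 62H20, 62E10, 62H30, 39B22.

## Introduction

Asymmetric measures of dependence are attractive because they promise to tell which variable determines the other. Holdovanskyi and Alieksieiev [9] extend the coefficient of determination to multivalued relations, such as circles and pairs of crossing curves, by writing the law of $Y$ given $X$ as a finite Gaussian mixture. They suggest reading the direction of determination from the difference between their coefficients $\eta^2_{\rm gen}(Y\mid X)$ and $\eta^2_{\rm gen}(X\mid Y)$.

This raises a prior question: does a noisy multivalued relation have a direction at all? A circle has two branches over either axis. Gaussian mixtures approximate every distribution, and each further branch brings three more free functions. One might therefore expect a description in one direction to be convertible into a description in the other, perhaps with more branches or different noise. The usual method for a single branch is to differentiate the logarithm of the density, and it breaks down when the density is a sum.

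We show that such a conversion is possible only in explicit exceptional cases. Theorem 4.2 lists all joint densities with Gaussian branches in both directions. In each of them $1/\sigma^2(x)$ and $\mu(x)/\sigma^2(x)$ are polynomials of degree at most two on every branch. Outside this family, the exact mixture model of [9] holds in at most one direction.

Our central result, Theorem 5.1, removes the Gaussian assumption from the reverse description. Each reverse branch may have its own arbitrary noise law and its own measurable weight, location and scale. If the forward variances are bounded away from zero, reversibility still forces the forward branches to be piecewise elementary. For instance, a piece with constant variance must be a straight line, an exponential, a power or a logarithm. The main step shows that branches cannot help one another: if the mixture is reversible, then each branch solves a single-branch reversal equation by itself.

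Section 1 discusses earlier work and Section 2 gives the definitions. Section 3 prepares the tools. Sections 4 and 5 prove the two main results. Section 6 treats several variables and Section 7 gives the decision rule. Section 8 contains examples and Section 9 concludes.

## 1 Related Works

Bhattacharyya [5] described the bivariate densities whose conditionals are all normal; see also [7, 8]. Arnold and Strauss [2] extended the description to exponential families. These results concern one component in each direction.

In causal discovery, Hoyer et al. [10] and Zhang and Hyvärinen [19] showed that a smooth single-valued model with additive noise is reversible only in exceptional cases. Peters et al. [17] passed from pairs to graphs. For location–scale noise, Khemakhem et al. [14] treat Gaussian noise. Immer et al. [12] derive a differential equation that a reversible model must satisfy, and analyse it when both noises are Gaussian. Bodik and Chavez-Demoulin [6] consider other parametric conditionals. The closest work on several branches is that of Hu et al. [11]. They study mixtures of additive noise models with a class variable independent of the cause, and obtain differential equations as necessary conditions for reversibility. We allow the class to depend on the cause, assume no differentiability, and find the possible branches explicitly.

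Kitamura and Laage [15] and Aragam and Yang [1] address the different problem of recovering the branches when the direction is given.

We borrow three classical tools: Ax's theorem [3], the independence of exponentials over a differential field (see Rosenlicht [18]), and Abel's method of reducing a functional equation to a differential equation (see [16]). For analytic sets in general we refer to [4].

## 2 A Framework for Reversibility

Unless stated otherwise, $(X,Y)$ is a pair of real random variables with a Lebesgue density $p$. We write $\varphi(\cdot\,;\mu,\sigma^2)$ for the normal density. "Analytic" means real-analytic.

**Definition 2.1.** *We say that $Y$ has* Gaussian branches *over $X$ if, for almost every value $x$ of $X$,*
$$p(y\mid x)=\sum_{j=1}^{c(x)}\pi_j(x)\,\varphi\big(y;\mu_j(x),\sigma_j^2(x)\big),\tag{1}$$
*where $c(x)<\infty$, $\pi_j(x)>0$, $\sigma_j(x)>0$, and all these functions are measurable.*

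This is the well-specified case of assumption (A4) in [9]. The *natural parameters* of a branch are
$$A=-\frac1{2\sigma^2},\qquad B=\frac{\mu}{\sigma^2}.$$
The branch contributes a term $\exp\{A(x)y^2+B(x)y+C(x)\}$ to $p(x,y)$.

**Definition 2.2.** *We say that $X$ has* location–scale branches *over $Y$ on a set $S\subset\mathbb R$ if there are real random variables $\varepsilon_1,\dots,\varepsilon_l$ and measurable functions $\kappa_i\ge0$, $m_i$ and $s_i>0$ such that*
$$\mathcal L(X\mid Y=y)=\sum_{i=1}^{l}\kappa_i(y)\,\mathcal L\big(m_i(y)+s_i(y)\varepsilon_i\big)\quad\text{for almost every }y\in S.$$

Nothing is assumed about the laws of the $\varepsilon_i$.

**Definition 2.3.** *A* gauge *is one of the functions*
$$x,\qquad e^{\lambda x},\qquad |x-x_*|^{\lambda},\qquad \log|x-x_*|\qquad(\lambda,x_*\in\mathbb R).$$
*An analytic pair $(\mu,\sigma)$ on an open interval is an* elementary branch *if one of the following holds on some subinterval.*

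1. *$\sigma$ is constant and $\mu$ is an affine function of a gauge.*
2. *$\sigma$ is not constant, and $A,B$ are polynomials of degree at most two in one and the same gauge, or of degree at most three in $x$.*

By analytic continuation, the formula on the subinterval determines the whole branch.

## 3 Separation of Variables as the Base Tool

### 3.1 From Measurable to Analytic Parameters

**Lemma 3.1.** *Let $\mathcal Z$ be the common zero set of a family of analytic functions on an open subset of $\mathbb R^m\times\mathbb R^n$. Let $\theta$ be a measurable map on a set $E\subset\mathbb R^m$ of positive measure, with $(x,\theta(x))\in\mathcal Z$. Then there are open balls $U\subset\mathbb R^m$ and $T\subset\mathbb R^e$, $e\ge0$, and an analytic map $\Theta:U\times T\to\mathbb R^n$ such that:*

- *$(x,\Theta(x,t))\in\mathcal Z$ for all $(x,t)\in U\times T$;*
- *$\theta(x)\in\Theta(x,T)$ for all $x$ in a subset of $E\cap U$ of positive measure.*

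*Proof.* Let $\nu$ be the image of Lebesgue measure on $E$ under $x\mapsto(x,\theta(x))$. Among the connected analytic submanifolds of the open set that have positive $\nu$-measure, choose one, $M$, of least dimension.

The zero set of a nonzero analytic function on $M$ is covered by countably many analytic hypersurfaces. Indeed, at each zero some partial derivative, possibly of order zero, vanishes and has nonzero gradient. By minimality such a zero set is $\nu$-null. Hence $M\subset\mathcal Z$.

By Sard's theorem, the critical points of the projection $M\to\mathbb R^m$ have a Lebesgue-null image, so they form a $\nu$-null set. The rest of $M$ is covered by countably many charts $U\times T$ in which the projection is $(x,t)\mapsto x$. One of these charts has positive measure. □

### 3.2 Exponentials over a Field of Separated Functions

We use complex-valued analytic germs at a point $(x_0,y_0)$, and their quotients. A germ has *finite rank* if it is a finite sum $\sum_r a_r(x)b_r(y)$. Let $\mathbb F$ be the field of quotients of finite-rank germs. It is closed under partial derivatives, and it is preserved by separate changes of coordinates in $x$ and in $y$. In Lemmas 3.2 and 3.3, both $x$ and $y$ may be vectors.

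**Lemma 3.2.** *Let $W$ be an $\mathbb F$-vector space of quotients of germs that is closed under partial derivatives. Let $e_1,\dots,e_n$ be nonzero, with all logarithmic derivatives $\partial e_i/e_i$ in $\mathbb F$, and with $e_i/e_j\notin\mathbb F$ for $i\ne j$. If $\sum_i e_i\in W$, then every $e_i\in W$. In particular $\sum_i e_i\neq0$.*

*Proof.* Choose an element $\sum_i h_ie_i$ of $W$ with $h_i\in\mathbb F$, $h_1\ne0$, and as few nonzero terms as possible. Suppose it has a nonzero term $t=h_je_j$ with $j\neq1$. The ratio $h_1e_1/t$ is not constant, so some partial derivative $\partial$ does not annihilate it. The operator $\partial-\partial t/t$ preserves $W$ and each line $\mathbb Fe_i$. It removes $t$ and does not remove the first term, which contradicts minimality. Thus $e_1\in W$, and likewise for the other indices. The last claim is the case $W=0$. □

We use Ax's theorem [3, Theorem 3] in the following form: *if analytic germs $w_1,\dots,w_n$, $n\ge1$, are linearly independent over $\mathbb Q$ modulo constants, then $\mathbb C(w_1,\dots,w_n,e^{w_1},\dots,e^{w_n})$ has transcendence degree at least $n+1$ over $\mathbb C$.*

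**Lemma 3.3.** *If $G$ has finite rank and $e^G\in\mathbb F$, then $G(x,y)=\alpha(x)+\beta(y)$.*

*Proof.* Write $e^G$ as a quotient of finite-rank germs. Let $\mathbb K$ be the field generated over $\mathbb C$ by the finitely many functions of $x$ that occur in this quotient and in $G$. For $y$ in some ball, both $G(\cdot,y)$ and $e^{G(\cdot,y)}$ lie in $\mathbb K$.

By Ax's theorem, the germs $G(\cdot,y)$ span a finite-dimensional $\mathbb Q$-space modulo constants, and such a space is countable. But $y\mapsto G(\cdot,y)$, taken modulo constants, is a continuous map into a finite-dimensional complex vector space. It is therefore constant on the ball. Analytic continuation gives the claim. □

**Lemma 3.4.** *Let $x,y$ be scalars and let $H\in\mathbb F$ be analytic at $(x_0,y_0)$. Let $\mathbb K\supset\mathbb C$ be a field of meromorphic germs in $x$ that contains $\partial_y^nH(\cdot,y_0)$ for all $n\ge0$. Then $H$ is a quotient of two finite sums $\sum_r a_r(x)b_r(y)$ with all $a_r\in\mathbb K$.*

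*Proof.* Write $H\sum_r a_rb_r=\sum_r\tilde a_rb_r$, where the $b_r(y)$ are linearly independent and $a\ne0$. Expansion in powers of $y-y_0$ turns this into a homogeneous linear system for $(a,\tilde a)$ with coefficients in $\mathbb K$. Its solution space over any larger field is spanned by solutions over $\mathbb K$. One of these has $a\neq0$, and for it $\sum_r a_rb_r\ne0$. □

## 4 Reversal with Gaussian Branches

The argument works for vectors, for signed sums and for general exponential families. Let $\mathcal X\subset\mathbb R^m$ and $\mathcal Y\subset\mathbb R^n$ be connected open sets. Let $\mathcal E$ and $\mathcal E'$ be finite-dimensional spaces of real-valued analytic functions on $\mathcal X$ and $\mathcal Y$ that contain the constants. An *$\mathcal E$-sum* is a finite real linear combination of functions $e^r$ with $r\in\mathcal E$.

**Theorem 4.1.** *Let $f$ be a Borel function on $\mathcal X\times\mathcal Y$. Suppose that $f(x,\cdot)$ agrees almost everywhere with an $\mathcal E'$-sum for almost every $x$. Suppose also that $f(\cdot,y)$ agrees almost everywhere with an $\mathcal E$-sum for all $y$ in a set of positive measure. Then, almost everywhere, $f$ is a finite real linear combination of functions $e^Q$ with $Q\in\mathcal E\otimes\mathcal E'$.*

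*Proof. Analytic parameters.* By the Jankov–von Neumann selection theorem [13, Theorem 18.1], the number of terms and the parameters of both sums can be chosen Lebesgue measurable. By Lusin's theorem, there is a compact set $S\subset\mathcal Y$ of positive measure on which the $\mathcal E$-sums have a fixed number of terms and continuous parameters. We may assume that every nonempty relatively open subset of $S$ has positive measure. These sums define a continuous function $f_2$ on $\mathcal X\times S$ that is analytic in $x$.

By Fubini's theorem and continuity, for almost every $x$ the $\mathcal E'$-sum attached to $x$ equals $f_2(x,y)$ at every $y\in S$. Restrict $x$ to a set of positive measure on which this sum has a fixed number of terms. The equalities, indexed by $y\in S$, are analytic equations in $x$ and the parameters. Lemma 3.1, with $t$ fixed, gives a ball $U$ and a function
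$$H(x,y)=\sum_j c_j(x)e^{q_j(x,y)},\qquad q_j(x,\cdot)\in\mathcal E',$$
whose parameters are analytic on $U$, such that $H=f_2$ on $U\times S$.

Now regard the equalities $H(x,y)=f_2(x,y)$, indexed by $x\in U$, as analytic equations in $y$ and the parameters of $f_2$. A second application of Lemma 3.1 gives a ball $V$ and parameters analytic on $V$ such that
$$\sum_j c_j(x)e^{q_j(x,y)}=\sum_i d_i(y)e^{r_i(x,y)}\quad\text{on }U\times V,\qquad r_i(\cdot,y)\in\mathcal E.\tag{2}$$

*Splitting the identity.* All exponents in (2) have finite rank. Call two of them equivalent if their difference has the form $\alpha(x)+\beta(y)$. By Lemmas 3.3 and 3.2, identity (2) holds separately within each class. In particular, a class that occurs on one side only contributes zero.

Take a class that occurs on both sides, and fix $(x_0,y_0)\in U\times V$. The function
$$Q(x,y)=q(x,y)-q(x_0,y)-q(x,y_0)+q(x_0,y_0)$$
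is the same for every exponent $q$ of the class. Hence $Q(x,\cdot)\in\mathcal E'$ and $Q(\cdot,y)\in\mathcal E$.

A function whose sections in the two directions lie in finite-dimensional spaces belongs to the tensor product of these spaces, as one sees by interpolating at finitely many points. So $Q\in\mathcal E\otimes\mathcal E'$. After division by $e^Q$, the contribution of the class has its sections in the span of the $e^{q_j(x_0,\cdot)}$ and in the span of the $e^{r_i(\cdot,y_0)}$. It is therefore a linear combination of their products. Summing over the classes, we find that $H$ agrees on $U\times V$ with a function $H_*$ of the asserted form.

*Continuation.* Analyticity in $y$ gives $H=H_*$ on $U\times\mathcal Y$. Thus $f_2=H_*$ on $U\times S$, and by analyticity in $x$ on $\mathcal X\times S$. For almost every $x$, the $\mathcal E'$-sum attached to $x$ now agrees with $H_*(x,\cdot)$ on a set of positive measure, and hence everywhere. □

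**Theorem 4.2.** *A probability density $p$ on $\mathbb R^2$ has Gaussian branches in both directions if and only if, almost everywhere, it is a finite sum*
$$p(x,y)=\sum_{k}e^{Q_k(x,y)}\sum_{a,b}c_{kab}\,e^{r_a(x)+q_b(y)}\tag{3}$$
*with distinct $Q_k\in\operatorname{span}\{xy,x^2y,xy^2,x^2y^2\}$, distinct $r_a\in\operatorname{span}\{x,x^2\}$, distinct $q_b\in\operatorname{span}\{y,y^2\}$, and real coefficients such that*
$$\sum_a c_{kab}e^{r_a(x)}\ge0\ \text{ for all }k,b,x,\qquad \sum_b c_{kab}e^{q_b(y)}\ge0\ \text{ for all }k,a,y.\tag{4}$$
*In that case, for almost every $x$, the natural parameters of the branches of $Y$ are the values at $x$ of finitely many fixed pairs of polynomials of degree at most two.*

*Proof.* Suppose $p$ has Gaussian branches in both directions. Theorem 4.1, applied to the spaces of quadratic polynomials, gives (3).

For all but finitely many $x$, the polynomials $Q_k(x,\cdot)+q_b$ are distinct and have no constant term. Their exponentials are then linearly independent, by comparison of growth at $+\infty$. Hence their coefficients $\sum_a c_{kab}e^{r_a(x)}$ are either zero or positive multiples of the mixture weights, once equal components are merged. By continuity this proves the first condition in (4). It also proves the last assertion. The second condition follows by symmetry.

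Conversely, under (4) each section of (3) is a sum of nonnegative multiples of exponentials of quadratics. Almost every section is integrable, so each of its nonzero terms is integrable and therefore Gaussian. □

**Remark 4.1.** In such a model, a branch of constant variance is a straight line. Moreover $p$ is analytic, so neither variable can be bounded. The coefficients in (3) need not be nonnegative. An example is the density proportional to
$$e^{-x^2-y^2}\{(1+2\cosh x)(1+2\cosh y)-2\}.$$
Thus the family is larger than the family of mixtures of Bhattacharyya's densities.

## 5 Reversal with Arbitrary Noise

### 5.1 Setup and Assumptions

**(A1)** *Forward model.* The pair $(X,Y)$ has a density, and $Y$ has Gaussian branches over $X$ with $\sigma_j(x)\ge\sigma_0$ for some constant $\sigma_0>0$.

**(A2)** *Reverse model.* $X$ has location–scale branches over $Y$ on a set of positive Lebesgue measure.

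We first solve the local analytic version of the problem. This is the equation
$$\sum_{j=1}^{c}e^{A_j(x)y^2+B_j(x)y+C_j(x)}=\sum_{i=1}^{l}b_i(y)\,f_i\big(u_i(x,y)\big),\qquad u_i=\gamma_i(y)x+\delta_i(y),\tag{5}$$
near a point of $\mathbb R^2$. All functions in it are real-valued and analytic, with $A_j<0$ and $\gamma_i>0$. We may move the base point slightly whenever convenient. Sections 5.4 and 5.5 then reduce (A1)–(A2) to (5).

### 5.2 Reduction to a Single Branch

**Lemma 5.1.** *Assume (5), fix $j$, and put $Q=A_j(x)y^2+B_j(x)y$. There are an index $i$, a nonzero $h\in\mathbb F$ and an analytic function $\phi$ such that, near some point,*
$$h\,e^{Q}=\phi(u_i).\tag{6}$$

*Proof.* Let $M_i$ be the $\mathbb F$-span of the germs $f_i^{(r)}(u_i)$, $r\ge0$. It is closed under $\partial_x$ and $\partial_y$. On the left of (5), group together the terms whose ratios lie in $\mathbb F$. Each group has a positive sum, so no group vanishes. Lemma 3.2 gives $e^Q\in M_1+\dots+M_l$.

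Let $i$ be the least index with $e^Q\in M_1+\dots+M_i$, and put $W=M_1+\dots+M_{i-1}$. Then
$$e^Q\equiv\sum_{r\in R}h_r f_i^{(r)}(u_i)\pmod W,$$
where $R$ is finite and nonempty, the $h_r\in\mathbb F$ are nonzero, and the $f_i^{(r)}(u_i)$, $r\in R$, are linearly independent over $\mathbb F$ modulo $W$.

The derivation $D=(\partial_xu_i)\partial_y-(\partial_yu_i)\partial_x$ preserves $W$ and annihilates every function of $u_i$. Applying it and comparing coefficients gives $Dh_r=(DQ)h_r$. Hence $D(e^Q/h_r)=0$. So $e^Q/h_r$ is a function of $u_i$ near any point where $h_r$ is analytic and nonzero. □

### 5.3 Solution of the Single-Branch Equation

**Proposition 5.1.** *Under (5), every pair $(A_j,B_j)$ defines an elementary branch.*

*Proof.* Drop the indices in (6). Write $g_y$ for the affine map $x\mapsto u(x,y)=\gamma(y)x+\delta(y)$. If $g_y$ does not depend on $y$, then $e^Q\in\mathbb F$, and $A,B$ are constant by Lemma 3.3.

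Otherwise choose the base point so that $\dot g_{y_0}\neq0$ and the numerator and denominator of $h$ do not vanish there. By changing $\phi$ we may assume that $g_{y_0}$ is the identity. The one-parameter groups of increasing affine maps are the translations and the dilations about a fixed point. We distinguish two cases.

**Case I: all $g_y$ lie in a one-parameter group.** For translations put $\xi=x$. For dilations about $x_*$, take $x_0\ne x_*$ and put $\xi=\log|x-x_*|$. Then $g_y$ acts as $\xi\mapsto\xi+t(y)$, and $(\xi,t)$ are local coordinates.

The right side of (6) is invariant under $(\xi,t)\mapsto(\xi+s,t-s)$. So, for small $s$, the finite-rank germ $Q(\xi+s,t-s)-Q(\xi,t)$ has its exponential in $\mathbb F$. By Lemma 3.3 its mixed derivative vanishes. With subscripts denoting derivatives, it follows that
$$A_\xi\,(y^2)_t+B_\xi\,y_t=\chi(\xi+t)\tag{7}$$
for some function $\chi$. The functions $(y^2)_t$ and $y_t$ are linearly independent. Applying $\partial_\xi-\partial_t$ to (7) therefore shows that $\mathcal S=\operatorname{span}\{A_\xi,B_\xi\}$ is invariant under $\partial_\xi$.

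If $\dim\mathcal S\le1$, then $A$ and $B$ are affine functions of $\xi$ or of a single $e^{\lambda\xi}$, and both of these are gauges. This covers the case of constant $\sigma$.

If $\dim\mathcal S=2$, the same calculation shows that $\partial_t$ preserves $\operatorname{span}\{y_t,(y^2)_t\}$. Hence it preserves $\operatorname{span}\{1,y,y^2\}$. Both $y_t$ and $yy_t$ are thus polynomials of degree at most two in $y$, so $y_t=\lambda y+\lambda'$. The operator $(\partial_t-\lambda)(\partial_t-2\lambda)$ then annihilates $y_t$ and $(y^2)_t$. By (7), $(\partial_\xi-\lambda)(\partial_\xi-2\lambda)$ annihilates $A_\xi$ and $B_\xi$. Thus $A$ and $B$ have degree at most two in $e^{\lambda\xi}$, or in $\xi$ when $\lambda=0$.

**Case II: the $g_y$ lie in no one-parameter group.** A real affine map that fixes a non-real point is the identity. So in this case
$$y\mapsto g_y^{-1}(\rho)\ \text{ is not constant, for every }\rho\in\mathbb C.\tag{8}$$

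*Step 1: $\psi=\phi'/\phi$ is rational.* By (6), $\psi(u)=(\partial_xh/h+\partial_xQ)/\gamma\in\mathbb F$. Hence all $\psi^{(r)}(u)$ lie in $\mathbb F$.

The Taylor coefficients of $\psi(g_yx)$ at $y=y_0$ lie in $\mathbb C(x,\psi,\psi',\dots)$. By Lemma 3.4, $\psi(g_yx)$ is a quotient of polynomials in $x,\psi(x),\psi'(x),\dots$ with coefficients analytic in $y$. Substitute $g_{y'}x$ for $x$. Each $\psi^{(r)}(g_{y'}x)$ is a quotient of finite-rank germs in $x$ and $y'$. Hence $\psi(g_yg_{y'}x)$ is a quotient of finite-rank germs in $x$ and $(y,y')$.

The Jacobian of the map $(y,y')\mapsto g_yg_{y'}$ into the two-dimensional affine group is not identically zero. Otherwise, taking $y'=y_0$, the vector $g_y^{-1}\dot g_y$ would always be a multiple of $\dot g_{y_0}$, and we would be in Case I. Choose a nearby $(y,y')$ at which the Jacobian is nonzero and the denominator of the last quotient is not identically zero in $x$.

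Through this point passes a curve on which $g_yg_{y'}x_0$ has a constant value $x_1$. We parametrise it by the slope $a$ of $g_yg_{y'}$. Restricting to this curve, we find that
$$H(x,a)=\psi\big(x_1+a(x-x_0)\big)$$
is a quotient of finite-rank germs in $x$ and $a$. Its Taylor coefficients at $x=x_0$ are constant multiples of powers of $a$. Lemma 3.4, with the roles of the variables exchanged, shows that $H$ is rational in $a$. Fixing a suitable $x\ne x_0$ shows that $\psi$ is rational.

*Step 2: only the polynomial part of $\psi$ matters.* Write $\psi=P'+\psi_0$, where $P$ is a polynomial and $\psi_0$ vanishes at infinity. The germ $G=P(u)-Q$ has finite rank. We claim that $\partial_xG$ does not depend on $y$.

Put $w_y=\log h(\cdot,y)$. By (6),
$$w_y'=\partial_xG(\cdot,y)+\gamma(y)\,\psi_0\circ g_y.\tag{9}$$
Let $\mathbb K$ be the field generated over $\mathbb C$ by $x$ and by the functions of $x$ that occur in $G$ and $h$. Then $e^{w_y}\in\mathbb K$. Also $w_y$ is an element of $\mathbb K$ plus a finite linear combination of logarithms $\log(x-\rho)$.

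Let $\Lambda$ be the $\mathbb Q$-span of the constants and of all $\log(x-\rho)$, $\rho\ne x_0$. Suppose $n$ of the germs $w_y$ are linearly independent over $\mathbb Q$ modulo $\Lambda$, and that they involve $m$ logarithms in all. Ax's theorem, applied to these $n+m$ germs, gives $n+m+1\le\operatorname{trdeg}\mathbb K+m$. So $n$ is bounded, and the $w_y$ fall into countably many classes modulo $\Lambda$.

The germs $\partial_xG(\cdot,y)$ span a finite-dimensional space. Let $\Sigma$ be the finite set of poles of the rational functions in that space. By (8), $\psi_0\circ g_y$ has a pole in $\Sigma$ for only countably many $y$. Among the remaining values of $y$, uncountably many have $w_y$ in the same class modulo $\Lambda$. Fix one of them, $y_1$.

For each of the others, $w_y'-w_{y_1}'=\sum_\rho q_\rho/(x-\rho)$ with $q_\rho\in\mathbb Q$. By (9), the difference $\partial_xG(\cdot,y)-\partial_xG(\cdot,y_1)$ is rational and vanishes at infinity. Its poles lie in $\Sigma$, where the terms containing $\psi_0$ are regular. Hence
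$$\partial_xG(\cdot,y)-\partial_xG(\cdot,y_1)=\sum_{\rho\in\Sigma}\frac{q_\rho}{x-\rho}.$$
The right side ranges over a countable set. So the analytic map $y\mapsto\partial_xG(\cdot,y)$ takes some value uncountably often, and it is constant. This proves the claim, which reads
$$\Pi(x,y):=\gamma(y)P'(g_yx)=A'(x)y^2+B'(x)y+\alpha(x).\tag{10}$$

*Step 3: the degree.* Put $d=1$ if $A$ is constant and $d=2$ otherwise. By (10), $\Pi$ is a polynomial in $(x,y)$, of degree $n=\deg P'$ in $x$ and of degree at most $d$ in $y$. Suppose that $n>d$.

Let $\bar\rho+\rho_1,\dots,\bar\rho+\rho_n$ be the roots of $P'$, where $\sum_k\rho_k=0$. Put $m(y)=g_y^{-1}(\bar\rho)$. Then
$$\Pi(x,y)=v(y)\prod_{k=1}^n\Big(x-m(y)-\frac{\rho_k}{\gamma(y)}\Big),\qquad v=\text{const}\cdot\gamma^{n+1}.$$
The two leading coefficients show that $v$ is a nonzero polynomial of degree at most $d$, and that $m$ is rational. By (8), $m$ has a pole $y_*\in\mathbb C\cup\{\infty\}$.

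Continue the identity analytically towards $y_*$. We have $|1/\gamma|=\text{const}\cdot|v|^{-1/(n+1)}$ and $d<n+1$, so $1/\gamma=o(m)$ there. Therefore $|\Pi(0,y)|\sim|v||m|^n$. If $y_*$ is finite, this tends to infinity. If $y_*=\infty$, it grows at least as fast as $|y|^n$. Both are impossible for a polynomial of degree at most $d$.

Thus $n\le d$, and $A,B$ have degree at most three. If $A$ is constant, then $B$ has degree at most two, so it is an affine function of $x$ or of some $(x-x_*)^2$. □

### 5.4 Regularity of the Reverse Noise

The next lemma shows that the noise of a moving reverse branch can be taken locally analytic. Branches that do not move may remain rough, but they contribute only a term of finite rank.

**Lemma 5.2.** *Assume* (A1)–(A2). *All but finitely many points of $\mathbb R$ have a neighbourhood $U$ with the following property. There is an open interval $V$ such that, for almost every $x\in U$ and all $y\in V$,*
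$$p(x,y)=\sum_i b_i(y)f_i\big(u_i(x,y)\big)+\sum_r\beta_r(y)\,\omega_r(x).\tag{11}$$
*Both sums are finite, the first is as in (5), the $\beta_r$ are analytic, and the $\omega_r$ are measurable.*

*Proof. Analytic coefficients.* Let $\mathbb H$ be the upper half-plane, and take for $p$ the version given by (1). For complex $y$,
$$|p(x,y)|\le p_X(x)\,(2\pi\sigma_0^2)^{-1/2}e^{(\operatorname{Im}y)^2/(2\sigma_0^2)}.$$
So the Cauchy transform
$$\Gamma(\zeta,y)=\int\frac{p(x,y)}{x-\zeta}\,dx$$
is holomorphic on $\mathbb H\times\mathbb C$. By (A2), for $y$ in a set of positive measure,
$$\Gamma(\zeta,y)=\sum_ib_i(y)\,\Gamma_i\big(\gamma_i(y)\zeta+\delta_i(y)\big)\qquad(\zeta\in\mathbb H),$$
where $\Gamma_i$ is the Cauchy transform of the law of $\varepsilon_i$. These are analytic equations in $y$ and the real parameters $b_i$, $\gamma_i>0$, $\delta_i$. By Lemma 3.1 they also hold on an interval of $y$, with analytic parameters.

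Collect the terms whose affine maps differ by a fixed affine map, and choose a basis for the coefficient functions in each group. This gives
$$\Gamma(\zeta,y)=\sum_i\sum_{k=1}^{d_i}b_{ik}(y)\,F_{ik}\big(u_i(\zeta,y)\big).\tag{12}$$
Here the $F_{ik}$ are Cauchy transforms of finite signed measures, and $b_{i1},\dots,b_{id_i}$ are linearly independent. The velocities $\ell_i=\partial_yu_i/\partial_\zeta u_i$ are affine in $\zeta$, and they are distinct as functions of $(\zeta,y)$. Call $i$ *moving* if $\ell_i\not\equiv0$. At most one index is not moving, and for it $u_i$ does not depend on $y$.

Choose $y_0$ so that, at $y_0$, the Wronskians of the families $(b_{ik})_k$ are nonzero, the affine functions $\ell_i(\cdot,y_0)$ are distinct, and those of moving indices are nonzero. For all but finitely many real $x_0$, the numbers $\ell_i(x_0,y_0)$ are then distinct, and nonzero for moving $i$. Fix such an $x_0$.

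*Abel's elimination.* Put $W_{ir}=\sum_kb_{ik}^{(r)}(y)F_{ik}(u_i)$. Then $\Gamma=\sum_iW_{i0}$ and
$$\partial_yW_{ir}=\ell_i\,\partial_\zeta W_{ir}+W_{i,r+1}.$$
Since the Wronskians are nonzero, each $W_{ir}$ with $r\ge d_i$ is a combination of $W_{i0},\dots,W_{i,d_i-1}$ with coefficients analytic in $y$.

Let $J=\sum_id_i$. For $0\le n<J$, repeated differentiation gives
$$\partial_\zeta^{J-n}\partial_y^n\Gamma=\sum_i\sum_{r<d_i}\binom nr\ell_i^{\,n-r}\,\partial_\zeta^{J-r}W_{ir}+\cdots.$$
The omitted terms are analytic multiples of $\partial_\zeta^{s}W_{ir}$ with $r<d_i$ and $s<J-r$. The matrix of the displayed coefficients is a confluent Vandermonde matrix. Its determinant is $\pm\prod_{i<i'}(\ell_i-\ell_{i'})^{d_id_{i'}}$, which is nonzero at $(x_0,y_0)$. So the vector $\mathbf W=(\partial_\zeta^sW_{ir})_{r<d_i,\,s<J-r}$ satisfies a linear system
$$\partial_\zeta\mathbf W=\mathbf M(\zeta,y)\mathbf W+\mathbf R(\zeta,y).\tag{13}$$
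The matrix $\mathbf M$ is holomorphic on a bidisc $\Delta\times\Delta'$ centred at $(x_0,y_0)$. The vector $\mathbf R$ is holomorphic on $\Delta^+\times\Delta'$, where $\Delta^+=\Delta\cap\mathbb H$.

*Crossing the real axis.* Fix $\zeta_1\in\Delta^+$. Equations (12) and (13) hold for complex $(\zeta,y)$ near $(\zeta_1,y_0)$. For each such $y$, the system (13) continues $\mathbf W$ holomorphically to all of $\Delta^+$, and with it every function $F_{ik}(u_i(\cdot,y))$. So $F_{ik}$ extends to $\mathbb H\cup u_i(\Delta^+,y)$. The two definitions agree, because these two convex sets have a connected intersection.

The solution of $u_i(\zeta,y)=u_i(x_0,y_0)$ is
$$\zeta=x_0-\ell_i(x_0,y_0)(y-y_0)+O(|y-y_0|^2).$$
For moving $i$, it lies in $\Delta^+$ when $y-y_0$ is small, purely imaginary and of the appropriate sign. Hence $F_{ik}$ extends holomorphically across the real point $u_i(x_0,y_0)$. By Stieltjes inversion, its measure has the analytic density $\pi^{-1}\operatorname{Im}F_{ik}$ near that point.

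Now invert (12) on a neighbourhood $U$ of $x_0$, for real $y$ near $y_0$. Let the $\omega_r$ be the densities of the absolutely continuous parts of the non-moving measures. We obtain (11) for almost every $x\in U$, simultaneously for all rational $y$ near $y_0$. Continuity in $y$ completes the proof. □

### 5.5 Irreversibility

**Theorem 5.1.** *Under* (A1)–(A2), *there is a countable family of elementary branches such that, for almost every value $x$ of $X$, each pair $(\mu_j(x),\sigma_j(x))$ in (1) is the value at $x$ of a member of the family.*

*Proof.* By exhaustion it suffices to prove the following: every set $E\subset\{p_X>0\}$ of positive measure has a subset of positive measure on which each branch coincides with an elementary branch. We may assume that $c(x)$ is constant on $E$, that $E$ lies in a neighbourhood $U$ from Lemma 5.2, and that (11) holds for every $x\in E$.

Write the left side of (11) as $\sum_je^{A_jy^2+B_jy+C_j}$. Then (11), for $y\in V$, is a family of analytic equations in $x$ and $\theta=\big((A_j,B_j,C_j)_j,(\omega_r)_r\big)$. Let $\Theta(x,t)$ be the map given by Lemma 3.1.

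For any analytic curve $t=t(x)$, the parameters $\Theta(x,t(x))$ satisfy an equation of the form (5), in which the terms $\beta_r\omega_r$ have $u=x$. By Proposition 5.1, each pair $(A_j,B_j)$ is elementary along the curve.

It follows that $A_j$ and $B_j$ do not depend on $t$. Indeed, suppose that the $t$-gradient of one of them is nonzero at a point $(x_1,t_1)$. The implicit function theorem gives a curve along which this function equals a constant plus $\sin(x-x_1)$. That is not a polynomial in a gauge, since such a polynomial continues analytically to a half-line and is eventually monotone there.

Thus the components $(A_j,B_j)$ of $\Theta$ are elementary functions of $x$ alone. By Lemma 3.1 they coincide with the true parameters on a subset of $E$ of positive measure. □

**Corollary 5.1.** *Assume* (A1). *Suppose that, with positive probability, one of the points $(X,\mu_j(X))$ lies on a fixed ellipse or on the graph of a fixed nonconstant sinusoid. Then $X$ does not have location–scale branches over $Y$ on any set of positive measure.*

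*Proof.* Otherwise, by Theorem 5.1, an arc of the curve agrees with the mean of an elementary branch on a set of positive measure. By analyticity it equals a rational function of a gauge on some interval. Such a function continues meromorphically along a half-line containing that interval, and it is eventually monotone. An elliptic arc meets a square-root branch point in both directions, and a sinusoid is not eventually monotone. □

**Remark 5.1.** Beyond (A1), the corollary places no condition on the other branches, the weights, the variance functions or the density of $X$. It applies in particular to a circle and to a double sinusoid with Gaussian noise added to $Y$, which are the main multivalued shapes in [9].

## 6 Several Variables

Consider real variables $X_1,\dots,X_d$, where $X_1$ has a positive density and, for $j\ge2$,
$$p(x_j\mid x_{<j})=\sum_{a=1}^{c_j}\pi_{ja}(x_{<j})\,\varphi\big(x_j;\mu_{ja}(x_{<j}),\sigma_{ja}^2(x_{<j})\big).\tag{14}$$
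The weights are positive and measurable. The functions $\mu_{ja}$ and $\sigma_{ja}>0$ are analytic on $\mathbb R^{j-1}$.

The *graph* of the model has an edge $i\to j$ when some $\mu_{ja}$ or $\sigma_{ja}$ depends on $x_i$. Call the model *non-quadratic* if, for each edge $i\to j$, some natural parameter of $X_j$ has a third derivative in $x_i$ that is not identically zero.

The weights may depend on all preceding variables. So (14) allows a hidden categorical variable that changes every mechanism at once, with the $\pi_{ja}$ as its posterior probabilities.

**Theorem 6.1.** *If two non-quadratic models of the form (14), possibly with different orders of the variables, have the same joint law, then they have the same graph.*

*Proof.* As in [17], we remove sinks one at a time. The case $d=1$ is trivial. Let the first order be $1,\dots,d$, and let $X_i$ be last in the second order. Write $p_j$ for the density of $(X_1,\dots,X_j)$. As a function of $x_i$, the density $p_d$ is proportional to a finite Gaussian mixture.

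Suppose that $p_j$ has this property for some $j>i$. Fix the coordinates other than $x_i$ and $x_j$, outside a null set, and apply Theorem 4.2. The natural parameters of each branch of $X_j$ are analytic, and they agree with quadratics in $x_i$ on a set of positive measure. So they are quadratic in $x_i$. This holds for almost all values of the fixed coordinates, and hence there is no edge $i\to j$.

The branches of $X_j$ therefore do not depend on $x_i$, and only $Q_k=0$ can contribute to (3). Thus
$$p_j=\sum_aw_a(x_j)e^{r_a(x_i)},$$
where each $w_a$ is analytic, nonnegative and not identically zero. Integrating over $x_j$ shows that $p_{j-1}$ is proportional to a Gaussian mixture in $x_i$, with almost everywhere the same components as $p_j$.

Descending from $j=d$ to $j=i$, we find that $i$ has no children in the first graph. We also find that the branches of $X_i$ in the second model are those of $p_i$. If $i>1$, analyticity shows that the two models use the same branch functions for $X_i$. If $i=1$, these functions are constant. In both cases $i$ has the same parents in the two graphs.

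Finally integrate out $X_i$. In each model the remaining branches are unchanged and their weights stay positive. Induction on $d$ completes the proof. □

## 7 Asymptotic Theory

Theorem 4.2 suggests comparing the fit of the branch model in the two directions. For a finite signed measure $\nu$ with Fourier transform $\hat\nu$, put
$$\|\nu\|^2=\int|\hat\nu(t)|^2\varphi(t;0,1)\,dt.$$
This Hilbert norm metrises weak convergence of probability measures. Let $\mathcal G_c$ be the set of Gaussian mixtures with at most $c$ components.

Given $N$ independent observations, form $K_N$ quantile bins of $X$, as in [9], with sizes $N_b$ differing by at most one. Let $\widehat P_b$ be the empirical law of $Y$ in bin $b$, and set
$$\widehat D(Y\mid X)=\sum_b\frac{N_b}{N}\operatorname{dist}(\widehat P_b,\mathcal G_c).$$
Define $\widehat D(X\mid Y)$ symmetrically.

**Theorem 7.1.** *Suppose that $(X,Y)$ has a density that is not of the form (3)–(4), and that $Y$ has at most $c$ Gaussian branches over $X$. If $K_N\to\infty$ and $K_N/N\to0$, then*
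$$P\big(\widehat D(Y\mid X)<\widehat D(X\mid Y)\big)\to1.$$

*Proof.* Let $P_x=\mathcal L(Y\mid X=x)$, let $\bar P_b$ be the average of the $P_{X_i}$ over bin $b$, and let $b(i)$ be the bin of observation $i$. Then
$$\Big|\widehat D(Y\mid X)-\frac1N\sum_i\operatorname{dist}(P_{X_i},\mathcal G_c)\Big|\le\sum_b\frac{N_b}N\|\widehat P_b-\bar P_b\|+\frac1N\sum_i\|P_{X_i}-\bar P_{b(i)}\|.$$

*Sampling error.* Given the $X_i$, we have $\mathbb E\|\widehat P_b-\bar P_b\|^2\le1/N_b$. So the first term has mean at most $\sqrt{K_N/N}$.

*Binning error.* Approximate $x\mapsto P_x$ within $\epsilon$ in mean by a step function with finitely many jumps. Only a bounded number of bins contain a jump. So the second term has mean at most $2\epsilon+O(1/K_N)$.

Hence, for every joint law,
$$\widehat D(Y\mid X)\xrightarrow{p}D(Y\mid X):=\mathbb E\operatorname{dist}(P_X,\mathcal G_c),$$
and likewise in the other direction. By assumption $D(Y\mid X)=0$.

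Suppose that also $D(X\mid Y)=0$. Then almost every conditional law of $X$ is a weak limit of members of $\mathcal G_c$. Passing to subsequences of the parameters shows that it is a mixture of at most $c$ Gaussians and point masses. It has a density, so there are no point masses. Theorem 4.2 now gives (3)–(4), a contradiction. Thus $D(X\mid Y)>0$. □

## 8 Examples

*Every type of gauge occurs.* A bivariate normal pair gives the gauge $x$. If $(\log X,Y)$ is bivariate normal, then $Y$ has a logarithmic branch, and $X$ given $Y$ is a scale family. Now let $z$ be $e^{\lambda x}$ on $\mathbb R$, or $x^\lambda$ on $(0,\infty)$, with $\lambda\ne0$. Let $z(X)$ have a gamma law, and let $Y$ given $X$ be $\mathcal N(0,1/z(X))$. Given $Y$, the variable $z(X)$ is gamma with a fixed shape. So $X$ given $Y$ is a location family in the first case and a scale family in the second.

*The forward noise cannot be arbitrary.* For positive definite matrices $M_0,\dots,M_3$, consider
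$$p(x,y)\propto e^{(x+y)/2}\operatorname{tr}\big(M_0+e^xM_1+e^yM_2+e^{x+y}M_3\big)^{-1}.$$
This is integrable, being comparable to $\operatorname{sech}(x/2)\operatorname{sech}(y/2)$. For fixed $x$, diagonalise $M_0+e^xM_1$ and $M_2+e^xM_3$ simultaneously. This shows that $p(y\mid x)$ is a finite mixture of translates of the density proportional to $\operatorname{sech}(y/2)$. The centres are the logarithms of the generalised eigenvalues. The same holds with $x$ and $y$ exchanged. For
$$M_0=\begin{pmatrix}3&0\\0&1\end{pmatrix},\qquad M_1=\begin{pmatrix}2&1\\1&2\end{pmatrix},\qquad M_2=M_3=I,$$
the two centres are
$$\log\Big(2\pm\frac{\sqrt{1+e^{2x}}}{1+e^x}\Big).$$
They are bounded, analytic and nonconstant on $\mathbb R$, so they are not affine functions of a gauge. The conclusion of Theorem 5.1 therefore fails for hyperbolic secant noise.

## 9 Conclusions and Future Work

A multivalued dependence with Gaussian branches has a direction, apart from explicit exceptions. When the reverse description must also be Gaussian, the exceptions are exactly the densities (3)–(4). When it may be any finite mixture of location–scale models, and the forward variances are bounded away from zero, all forward branches of an exception must be piecewise elementary. In particular, the mixture model behind the coefficient of [9] is exact in both directions only for the densities (3)–(4). For all other densities with at most $c$ Gaussian branches, comparing the two fits recovers the direction consistently.

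Three questions remain open. Theorem 5.1 gives a necessary condition, and we have not determined which combinations of elementary branches and weights are actually reversible. Theorem 7.1 gives no rate. Finally, it would be of interest to know which forward noise laws share the rigidity of the Gaussian, and which behave like the hyperbolic secant law.
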